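# Beyond Gradient Norms: Tight Query Exponents for Layer Selection with Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In selective layer fine-tuning, federated clients train only $R$ of the $L$ layers of a model. Sun et al. (2024) choose these layers by their gradient norms. We determine how much better any rule can choose, as a function of the number of loss-and-gradient evaluations it spends. Suppose that the global loss is smooth and strongly convex with condition number $K>1$, that gradients are exact, and that the selected layers are trained to convergence. Gradient norms then secure a fraction $1/K$ of the best possible loss decrease. For fixed $R$, $K$ and $1<a<K$, we prove that securing a fraction $1/a$ takes

$$\Theta\big(L^{\lceil R\,\pi(a)\rceil}\big)\ \text{ evaluations},\qquad \pi(a)=\frac{\sqrt K-\sqrt a}{\sqrt K-1/\sqrt a},$$

provided that $R\,\pi(a)$ is not an integer. The lower bound holds for all adaptive randomized rules, and a new deterministic strategy attains it. For finitely many local steps on smooth, possibly nonconvex losses, we also show that no rule with $o(L)$ evaluations improves the worst-case factor of gradient norms.

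## 1 Introduction

Clients in federated learning (FL) often cannot afford to update a whole foundation model. Selective layer fine-tuning lets them train a few layers and freeze the rest, so the outcome depends on which layers are chosen.

Sun et al. (2024) analyze this choice through a convergence bound with two error terms. One is the gradient left in the frozen layers, and the other measures disagreement among the clients' selections. Their strategy therefore favors a common set of layers with large gradient norms. It is derived for a single local step, and they argue that the same lessons apply to longer local training.

With longer training, however, the initial gradient says less about what a set of layers will achieve. A server might do better by measuring curvature, by running trial fine-tunings, or by perturbing many layers at once. Each gradient evaluation carries information about all $L$ layers, so it is not evident that such a search must be expensive. We ask how many evaluations each improvement over gradient norms costs.

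We make three contributions, all for exact gradients.

- **A lower bound for every strategy.** We construct losses on which gradient norms cannot be improved with $o(L)$ evaluations, for a fixed budget $R$ and any number of local steps. The bound applies to smooth losses with or without convexity. It holds with identical clients, and it persists when selections vary across a fixed number of clients and epochs (Theorem 4.6).
- **A strategy that meets the bound.** For strongly convex losses trained to convergence, we use $O(L^j)$ evaluations to estimate the loss decrease of every set of $R$ layers. The resulting selection factor is arbitrarily close to the best one possible with $o(L^{j+1})$ evaluations (Theorem 4.9).
- **The exact exponent.** In that setting, the two results give the formula in the abstract for all but $R-1$ values of $a$ (Theorem 4.10). In particular, a factor $1<a<K/R^2$ costs $\Theta(L^R)$ evaluations, the same order as exhaustive search.

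## 2 Related Works

Layers and parameters have been selected by gradient statistics (Lee et al., 2023; Sun et al., 2024), by trial fine-tuning (Kaplun et al., 2023), by local quadratic models (Xu et al., 2026), and by Fisher information (Afzal et al., 2026). These works study particular rules. We compare all rules that access the loss through local evaluations.

With one parameter per layer, our problem is sparse convex optimization. Extending Das and Kempe (2011), Elenberg et al. (2018) show that greedy methods obtain a fraction $1-e^{-1/K}$ of the optimal decrease, even when $K$ is only a restricted condition number. Harshaw et al. (2019) prove a matching oracle bound for general weakly submodular set functions. That bound does not cover an algorithm that can evaluate an underlying convex loss and its gradient.

Another line of work lets the algorithm exceed the budget by a factor $O(K)$ (Liu and Barber, 2020; Axiotis and Sviridenko, 2021). Lin et al. (2026) show, under a small-set expansion hypothesis, that polynomial-time algorithms cannot replace this factor by a smaller power of the restricted condition number, even for least squares. Our results keep the budget fixed and count evaluations. They are unconditional and identify both the exponent of $L$ and the approximation constant. To our knowledge, this trade-off was not previously known.

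The closest result in form is due to Nemhauser and Wolsey (1978). For monotone submodular maximization, they show that partial enumeration followed by greedy selection is optimal at each polynomial number of queries. Our objective need not be submodular, but we borrow their idea of starting from all small sets. We also use four other familiar tools:

- hiding a modification of a convex body from an oracle (Bárány and Füredi, 1987);
- smoothing a hard instance while preserving locality (Guzmán and Nemirovski, 2015);
- dualizing sparse problems that have a quadratic term (Pilanci et al., 2015);
- bounded search trees (Downey and Fellows, 1999).

## 3 Problem Formulation

**Federated learning.** There are $N$ clients with losses $f_i$, and the global loss $f=\sum_i\alpha_if_i$ is their weighted average. The model $\theta=(\theta_1,\dots,\theta_L)$ has $L$ layers of arbitrary finite widths. We place the pretrained model at $\theta=0$ and write $g=-\nabla f(0)$. For a set $S$ of layers, $v_S$ denotes the vector $v$ with all other layers set to zero. All norms are Euclidean.

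**Selective layer fine-tuning in FL.** We use the training process of Sun et al. (2024), with exact gradients and full participation. In each of $T$ epochs, every client is assigned at most $R$ layers. Starting from the global model, it takes $\tau$ gradient steps of size $\eta$ on those layers. The server replaces each selected layer by a weighted average over the clients that trained it.

The *gain* of a set $S$ is

$$\Gamma_\tau(S)=f(0)-f(\theta^{(\tau)}),\qquad \theta^{(0)}=0,\quad \theta^{(k+1)}=\theta^{(k)}-\eta\nabla_Sf(\theta^{(k)}).$$

If all clients select $S$, this is the decrease in one epoch when their losses are identical. For arbitrary client losses, it is the decrease over $\tau$ single-step epochs. When $f$ is strongly convex, we also allow $\tau=\infty$ and write

$$\Gamma(S)=\Gamma_\infty(S)=f(0)-\min_{\theta=\theta_S}f(\theta).$$

**The cost of selection.** A *probe* returns $f(\theta)$ and the full gradient $\nabla f(\theta)$ at any chosen point. It corresponds to one round in which all clients evaluate the model. A selection rule knows the curvature constants below, makes at most $Q$ adaptive and possibly random probes, and returns a set $\hat S$ of $R$ layers. It *attains factor $a$* if, for every admissible loss, with probability at least $1/2$,

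$$a\,\Gamma_\tau(\hat S)\ \ge\ \max_{|S|=R}\Gamma_\tau(S).$$

Our lower bound also covers every *local* oracle, meaning one that gives the same answer at $\theta$ for any two losses that agree near $\theta$. This includes higher derivatives wherever they exist.

## 4 How Much Better Can the Layers Be Chosen?

We first compute what gradient norms guarantee and bound what any strategy can add. We then give a strategy that meets the bound.

### 4.1 Theoretical Analysis

The first assumption is in force throughout.

**Assumption 4.1** (Curvature). The loss $f$ is differentiable. For constants $-\gamma\le\mu<\gamma$, both $f-\frac\mu2\|\cdot\|^2$ and $\frac\gamma2\|\cdot\|^2-f$ are convex. The step size satisfies $0<\eta\le1/\gamma$.

The case $\mu=-\gamma$ is ordinary $\gamma$-smoothness, as assumed by Sun et al. (2024). We write $\beta=\gamma-\mu$. The second assumption is used only where stated.

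**Assumption 4.2** (Strong convexity and training to convergence). We have $\mu>0$ and $\tau=\infty$. The condition number is $K=\gamma/\mu>1$.

Define

$$\varphi_\tau(c)=\eta\Big(1-\frac{\eta c}2\Big)\sum_{k=0}^{\tau-1}(1-\eta c)^{2k},\qquad K_\tau=\frac{\varphi_\tau(\mu)}{\varphi_\tau(\gamma)}.$$

Under Assumption 4.2, $\varphi_\infty(\mu)=1/(2\mu)$ and $\varphi_\infty(\gamma)=1/(2\gamma)$, so $K_\infty=K$. Standard descent estimates give the following baseline.

**Lemma 4.3.** Every set $S$ satisfies

$$\varphi_\tau(\gamma)\|g_S\|^2\le\Gamma_\tau(S)\le\varphi_\tau(\mu)\|g_S\|^2.$$

Hence selecting the $R$ largest gradient norms attains factor $K_\tau$ with one probe.

Appendix A.1 contains the proof.

*Remark 4.4.* With identical clients and equal budgets, this selection solves Problem (P1) of Sun et al. (2024) for every penalty weight. With equally weighted heterogeneous clients that share one set, (P1) ranks layers by $\frac1N\sum_i\|\nabla_lf_i(0)\|^2$. This score lies between $\|g_l\|^2$ and $\|g_l\|^2+\kappa_l^2$, where $\kappa_l$ is their gradient diversity constant. The guaranteed gain then falls by at most $\varphi_\tau(\gamma)\sum_{l\in\hat S}\kappa_l^2$.

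Next we identify the constant that governs larger numbers of probes. Under Assumption 4.2, the function

$$\pi(a)=\frac{\sqrt K-\sqrt a}{\sqrt K-1/\sqrt a}$$

decreases continuously and strictly from $1$ to $0$ on $[1,K]$. Let $\Lambda:[0,1]\to[1,K]$ be its inverse. Then $\Lambda=\Lambda(p)$ satisfies

$$(\Lambda-p)^2=K\Lambda(1-p)^2. \tag{1}$$

Dividing by $\Lambda$ shows that $(1-p)^2K\le\Lambda(p)\le(1-p)^2K+2p$.

Both of our bounds rest on one identity for the quadratic

$$q(v,u)=\frac{\|v-u\|^2}{2\mu}+\frac{\|u\|^2}{2\beta}.$$

**Lemma 4.5.** Under Assumption 4.2, let $0\le p<1$, $\Lambda=\Lambda(p)$, and

$$b(p)=\frac{(K-1)(\Lambda-p)}{K(\Lambda-p^2)}\in\Big(0,\frac\beta\gamma\Big].$$

For all vectors $u,v$,

$$\Lambda\,q(v,u)-q(v,pu)=\frac{K(\Lambda-p^2)}{2\beta}\,\|u-b(p)v\|^2. \tag{2}$$

Consequently, $q(v,wu)\le\Lambda\,q(v,u)$ for all $w\in[p,1]$.

The proof is in Appendix A.1. Our strategy uses the inequality, and our hard losses realize its equality case.

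For the lower bound we allow a *strategy* to control the entire training process. It may assign different sets to different clients and change them in every epoch. It makes at most $Q$ probes in total, and it receives the oracle's answer at every training iterate for free.

**Theorem 4.6.** Let $n=NT$ and $L\ge nR$. Fix an integer $0\le j<R$ and a number $0<\delta<1$, and put $p=(j+\delta)/R$. Consider either of the two cases

$$\rho=\begin{cases}\Lambda(p)&\text{under Assumption 4.2},\\[2pt] (1-p\beta/\gamma)^2K_\tau&\text{if $\tau<\infty$ and $p\beta<\gamma$}.\end{cases}$$

For every randomized strategy with a local oracle, there is a loss $f$, shared by all clients, with the following properties.

1. It satisfies Assumption 4.1 and has a global minimizer.
2. Some schedule of $R$-layer selections decreases it by $\Delta>0$ in $T$ epochs.
3. The strategy decreases it by more than $\Delta/\rho$ with probability at most

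$$\frac{(Q+1)\,n}{\delta\,(j+1)!}\Big(\frac{nR^2}{L}\Big)^{j+1}. \tag{3}$$

Appendix A.2 gives the construction and the proof. Since the clients are identical and gradients are exact, the noise and diversity assumptions of Sun et al. (2024) hold with arbitrarily small constants.

Taking $N=T=1$ and a small fixed $\delta$ gives the following.

**Corollary 4.7.** Fix $R,\mu,\gamma,\eta$ and a finite $\tau$. Attaining any fixed factor $a<K_\tau$ requires $\Omega(L)$ probes. More generally, if $0\le j<R$ and $j\beta<R\gamma$, then any fixed factor $a<\big(1-\frac{j\beta}{R\gamma}\big)^2K_\tau$ requires $\Omega(L^{j+1})$ probes.

The corollary has two consequences for selection by gradient norms.

- The criterion derived for one local step remains worst-case optimal for every $\tau$, among rules with $o(L)$ probes.
- Its guarantee deteriorates with $\tau$. At $\eta=1/\gamma$, the factor is $K_\tau=2\tau$ for convex losses and $K_\tau=4^\tau-1$ for general smooth losses.

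### 4.2 Layer Selection Strategy

Assumption 4.2 holds throughout this subsection. We estimate the gain of a set $S$ by averaging trials on subsets that cover it. Two adjustments make this work. A trial set is enlarged whenever training it noticeably changes the gradient of another layer. Each layer is also reweighted according to how often it is covered.

**Weighted trials.** Write

$$h(\theta)=f(\theta)-f(0)+\langle g,\theta\rangle-\frac\mu2\|\theta\|^2.$$

This function is convex and $\beta$-smooth, with $h(0)=0$ and $\nabla h(0)=0$. After a probe at $0$, each further probe evaluates $h$ and $\nabla h$.

For a set $F$ and weights $w_l\in\{1/R,2/R,\dots,1\}$, $l\in F$, put

$$c_l=\frac{\beta}{\gamma-\mu w_l},\qquad m_l=\mu w_lc_l.$$

The *trial* $(F,w)$ maximizes, over $\theta=\theta_F$, the strongly concave function

$$J_{F,w}(\theta)=\sum_{l\in F}\Big[c_l\langle g_l,\theta_l\rangle-\frac{m_l}2\|\theta_l\|^2+\frac{1-c_l}{2\mu w_l}\|g_l\|^2\Big]-h(\theta). \tag{4}$$

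Let $V(F,w)$ be the maximum, and let $y^{F,w}$ be the full gradient of $h$ at the maximizer. With all weights equal to $1$, the trial is ordinary fine-tuning and $V(F,1)=\Gamma(F)$.

Given $0<\varepsilon<1$, we use the tolerances

$$\zeta=\frac{\varepsilon}{3RK^2},\qquad B_F=\frac{R\|g_F\|^2}{2\mu},\qquad s_F=\frac\zeta2\sqrt{\frac{2\beta B_F}{R}}.$$

> **Algorithm 1: Layer selection by weighted trials**
>
> **Input:** an integer $1\le j\le R$ and an accuracy $\varepsilon$.
>
> 1. Probe $\theta=0$. Initialize $\mathcal F$ as the family of all sets of $j$ layers.
> 2. Process every $F\in\mathcal F$, including sets added during this step.
>    - For every weight vector $w$, run gradient ascent on (4) to obtain $\tilde V(F,w)$ and $\tilde y^{F,w}$ with $|\tilde V(F,w)-V(F,w)|\le\zeta B_F$ and $\|\tilde y^{F,w}-y^{F,w}\|\le s_F$.
>    - Say that $F$ *flags* a layer $l\notin F$ if $\|\tilde y^{F,w}_l\|>s_F$ for some $w$.
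>    - If $|F|<R$, add $F\cup\{l\}$ to $\mathcal F$ for each flagged $l$.
> 3. For every set $S$ of $R$ layers, compute an estimate without further probes.
>    - Arrange $S$ in a cycle and take its $R$ arcs of length $j$.
>    - Enlarge each arc by one flagged layer of $S$ at a time, until the current set flags no layer of $S$. Call the resulting sets $F_1,\dots,F_R$. They all belong to $\mathcal F$.
>    - Let $w_l$ be the fraction of these sets that contain $l$, and put $\hat\Gamma(S)=\frac1R\sum_r\tilde V(F_r,w)$.
>
> **Return:** a set $S$ maximizing $\hat\Gamma(S)$.

Here and below, $w$ is restricted to $F_r$ in the trial $(F_r,w)$. Flags are collected over all weight vectors because the weights needed for $S$ are known only after its arcs have been enlarged.

The next lemma is the main step of the analysis.

**Lemma 4.8.** Let $|S|=R$, and let $F_1,\dots,F_R\subseteq S$ cover each layer of $S$ at least $j\ge1$ times. Let $w_l$ be the fraction of these sets that contain $l$. Suppose that

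$$\big\|y^{F_r,w}_{S\setminus F_r}\big\|^2\le2\beta\zeta^2B_S\qquad\text{for every }r. \tag{5}$$

Then $\bar V=\frac1R\sum_rV(F_r,w)$ satisfies

$$\bar V\le\Gamma(S)+2\zeta B_S,\qquad \sqrt{\Gamma(S)}\le\sqrt{\Lambda(j/R)\,\bar V}+\zeta\sqrt{KB_S}.$$

**Theorem 4.9.** Under Assumptions 4.1 and 4.2, Algorithm 1 uses at most $C(R,K,\varepsilon)\,L^j$ probes, whatever the layer widths. Its estimates satisfy

$$\frac{1-\varepsilon}{\Lambda(j/R)}\,\Gamma(S)\ \le\ \hat\Gamma(S)\ \le\ (1+\varepsilon)\,\Gamma(S)\qquad\text{for all }|S|=R.$$

In particular, it attains factor $\frac{1+\varepsilon}{1-\varepsilon}\Lambda(j/R)$.

Both statements are proved in Appendix A.3. Combining the two bounds gives our main result.

**Theorem 4.10.** Under Assumptions 4.1 and 4.2, fix $R$, $K$ and $1<a<K$ such that $R\,\pi(a)$ is not an integer. As $L\to\infty$, the least number of probes with which a rule can attain factor $a$ is

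$$\Theta\big(L^{\lceil R\,\pi(a)\rceil}\big).$$

*Proof.* Let $j=\lceil R\,\pi(a)\rceil$, so that $\Lambda(j/R)<a<\Lambda((j-1)/R)$. Theorem 4.9 with a small $\varepsilon$ gives the upper bound.

For the lower bound, choose $\delta\in(0,1)$ with $\Lambda((j-1+\delta)/R)>a$. Apply Theorem 4.6 with $N=T=1$ and with $j-1$ in place of $j$. A rule that attains factor $a$ must then satisfy $Q+1\ge\frac{\delta\,j!}{2}(L/R^2)^j$. ∎

## 5 Comparisons and Further Discussions

**Comparisons.** Table 1 evaluates the trade-off for $K=100$ and $R=4$. At this condition number, the greedy guarantee $1-e^{-1/K}$ corresponds to a factor of about $100.5$.

*Table 1: Threshold factors $\Lambda(j/4)$ for $K=100$, rounded.*

| $j$ | Threshold | Probes sufficient for any larger factor | Probes necessary for any smaller factor |
|---|---|---|---|
| 0 | 100 | $1$ | $\Omega(L)$ |
| 1 | 56.75 | $O(L)$ | $\Omega(L^2)$ |
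| 2 | 25.99 | $O(L^2)$ | $\Omega(L^3)$ |
| 3 | 7.68 | $O(L^3)$ | $\Omega(L^4)$ |
| 4 | 1 | $O(L^4)$ | unattainable |

**Other resource constraints.** Theorem 4.9 estimates every gain multiplicatively. We can run it for each set size $R'\le R$, with $\min\{j,R'\}$ in place of $j$. This gives the same guarantee for choosing a common set under any cost constraint that permits at most $R$ layers.

**Limitations.** Algorithm 1 identifies the optimal exponent, but it is not a practical method. For fixed $K$ and $\varepsilon$, our bound on its constant is $\exp(O(R^2\log(R+1)))$, and its last step enumerates all sets offline. The hard losses are neither quadratics nor losses of a particular network architecture. When $R\,\pi(a)$ equals an integer $j$, our results give only $\Omega(L^j)$ and $O(L^{j+1})$. For finite $\tau$, we determine the optimal factor only for $o(L)$ probes.

## 6 Conclusions

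For a fixed layer budget and exact gradients, the gradient-norm criterion of Sun et al. (2024) is worst-case optimal among rules with a sublinear number of probes. For strongly convex losses trained to convergence, it can be improved through the factors $\Lambda(1/R),\dots,\Lambda(1)=1$. Each of these steps costs exactly one more power of $L$. The corresponding trade-off for finite local training and for noisy gradients remains open.

## Appendix A Query Complexity: Full Proofs

### A.1 Useful Lemmas

We use two standard facts, which follow from Beck (2017, Theorems 5.8 and 5.26).

- **(F1)** The conjugate of a convex $\beta$-smooth function is $1/\beta$-strongly convex. Conversely, the conjugate of a closed proper $1/\beta$-strongly convex function is convex and $\beta$-smooth. Its gradient is the unique maximizer in its definition.
- **(F2)** Under Assumption 4.1, the map $\theta\mapsto\nabla f(\theta)-\frac{\gamma+\mu}2\theta$ is $\frac\beta2$-Lipschitz. This is cocoercivity for $f-\frac\mu2\|\cdot\|^2$.

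#### A.1.1 Gains and gradient norms: proof of Lemma 4.3

The restriction of $f$ to $S$ satisfies Assumption 4.1. Put $d_k=\nabla_Sf(\theta^{(k)})$. The curvature bounds give

$$\eta\Big(1-\frac{\eta\gamma}2\Big)\|d_k\|^2\le f(\theta^{(k)})-f(\theta^{(k+1)})\le\eta\Big(1-\frac{\eta\mu}2\Big)\|d_k\|^2.$$

By (F2), $\big\|d_{k+1}-\big(1-\eta\frac{\gamma+\mu}2\big)d_k\big\|\le\frac{\eta\beta}2\|d_k\|$. Therefore

$$(1-\eta\gamma)\|d_k\|\le\|d_{k+1}\|\le(1-\eta\mu)\|d_k\|.$$

Summing over $k<\tau$ proves the lemma. ∎

#### A.1.2 The quadratic identity: proof of Lemma 4.5

Since $\beta/\mu=K-1$,

$$2\beta\big[\Lambda q(v,u)-q(v,pu)\big]=(K-1)(\Lambda-1)\|v\|^2-2(K-1)(\Lambda-p)\langle v,u\rangle+K(\Lambda-p^2)\|u\|^2.$$

Equation (1) gives

$$(\Lambda-1)(\Lambda-p^2)=(\Lambda-p)^2-\Lambda(1-p)^2=\frac{K-1}K(\Lambda-p)^2.$$

Hence the first display is the perfect square in (2). The range of $b(p)$ follows from $0<\Lambda-p\le\Lambda-p^2$.

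Finally, $w\mapsto q(v,wu)$ is convex. It is at most $\Lambda q(v,u)$ at $w=p$ by (2), and at $w=1$ because $\Lambda\ge1$. ∎

#### A.1.3 One vector rarely detects a random set

**Lemma A.1.** Let $u\in[0,1]^L$ satisfy $\sum_lu_l\le nR$, and let $P$ be a uniformly random set of $R$ layers. For every integer $0\le j<R$ and every $\delta>0$,

$$\Pr\Big[\sum_{l\in P}u_l\ge j+\delta\Big]\le\frac1{\delta\,(j+1)!}\Big(\frac{nR^2}L\Big)^{j+1}.$$

*Proof.* Define

$$Z(P)=\sum_{A\subseteq P,\ |A|=j+1}\ \prod_{l\in A}u_l\ \ge0.$$

For fixed $P$, let $X$ be a sum of independent Bernoulli variables with means $u_l$, $l\in P$. Then

$$Z(P)=\mathbb E\binom X{j+1}\ge\mathbb EX-j=\sum_{l\in P}u_l-j.$$

A fixed set of $j+1$ layers lies in $P$ with probability at most $(R/L)^{j+1}$. Thus

$$\mathbb E\,Z(P)\le\Big(\frac RL\Big)^{j+1}\frac{(nR)^{j+1}}{(j+1)!}.$$

Markov's inequality completes the proof. ∎

### A.2 Lower Bound: Proof of Theorem 4.6

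We use one parameter per layer. For wider layers, add $\frac\gamma2\|\cdot\|^2$ in the remaining coordinates. Set $b=b(p)$ if $\tau=\infty$, and $b=\beta/\gamma$ otherwise.

**Step 1: a scalar loss.** For $0<c\le\beta/\gamma$, define

$$\ell_c(z)=-z+\frac\mu2z^2+\max_{0\le v\le c}\Big(vz-\frac{v^2}{2\beta}\Big),\qquad \Phi_c(z)=z-\eta\,\ell_c'(z).$$

For $z\ge0$ we have $\ell_c'(z)=-1+\mu z+\min\{\beta z,c\}$. Since $\eta\le1/\gamma$, the map $\Phi_c$ is nondecreasing on $[0,\infty)$. Also $\Phi_c(0)>0$, so the iterates $\Phi_c^k(0)$ are nonnegative and nondecreasing.

If $\mu>0$, the point $z_c=(1-c)/\mu$ satisfies $\beta z_c\ge\beta/\gamma\ge c$. It is therefore the minimizer of $\ell_c$. The iterates increase to it, and

$$\ell_c(z_c)=-q(1,c). \tag{6}$$

In either case of the theorem, we can choose a finite $\bar z$ that bounds $\Phi_c^k(0)$ for $c\in\{b,pb\}$ and all $k\le T\tau$. Put $M=\bar z\sqrt{nR}$.

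**Step 2: losses defined by convex sets.** For a closed convex set $Y\subseteq\mathbb R^L$ containing $0$, let

$$h_Y(\theta)=\max_{y\in\mathbb R^L}\Big[\langle y,\theta\rangle-\frac{\|y\|^2}{2\beta}-M\operatorname{dist}(y,Y)\Big],\qquad f_Y(\theta)=-\sum_l\theta_l+\frac\mu2\|\theta\|^2+h_Y(\theta).$$

By (F1), $f_Y$ satisfies Assumption 4.1, and $f_Y(0)=0$. Taking $y=\beta\theta$ shows that $f_Y(\theta)\ge\frac\gamma2\|\theta\|^2-(M\beta+\sqrt L)\|\theta\|$. So $f_Y$ has a global minimizer. We need two further properties.

*(a) If $\|\theta\|\le M$, the maximizer is $\nabla h_Y(\theta)=\operatorname{proj}_Y(\beta\theta)$.*

Indeed, the maximizer minimizes $\frac1{2\beta}\|y-\beta\theta\|^2+M\operatorname{dist}(y,Y)$. Let $d=\operatorname{dist}(\beta\theta,Y)\le\beta M$. At a point at distance $r$ from $Y$, this objective is at least

$$\frac{(d-r)^2}{2\beta}+Mr\ge\frac{d^2}{2\beta}.$$

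The projection attains this bound.

*(b) If $Y'\subseteq Y$ is another such set and $\operatorname{proj}_Y(\nabla h_Y(\theta))\in Y'$, then $f_{Y'}(\theta)=f_Y(\theta)$.*

Indeed, $h_{Y'}\le h_Y$ everywhere, and the maximizer $\nabla h_Y(\theta)$ has the same distance to both sets.

Now draw disjoint sets $P_1,\dots,P_n$ of $R$ layers uniformly at random, and define

$$Y_0=\Big\{y\in[0,b]^L:\sum_ly_l\le nRb\Big\},\qquad Y_P=\Big\{y\in Y_0:\sum_{l\in P_\nu}y_l\le(j+\delta)b\ \text{ for all }\nu\Big\}.$$

We call $f_{Y_0}$ the reference loss and $f_{Y_P}$ the planted loss.

**Step 3: training on the reference loss.** Suppose that $\theta\in[0,\bar z]^L$ has at most $nR$ nonzero coordinates. The projection of $\beta\theta$ onto $[0,b]^L$ then lies in $Y_0$. By (a),

$$\nabla_lh_{Y_0}(\theta)=\min\{\beta\theta_l,b\},\qquad f_{Y_0}(\theta)=\sum_l\ell_b(\theta_l). \tag{7}$$

At most $nR$ layers are ever selected. By induction, all training iterates have this form, and a local step applies $\Phi_b$ to each selected coordinate. Clients that select the same layer return the same value for it. Thus a layer selected in $k_l$ epochs undergoes $k_l\tau$ steps of $\Phi_b$, and $\sum_lk_l\le nR$.

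If $\tau=\infty$, equation (6) bounds the total decrease by $nR\,q(1,b)$.

If $\tau<\infty$, then $\ell_b(z)=-z+\frac\gamma2z^2$ on $[0,1/\gamma]$, and the iterates stay in this interval. Step $k\ge0$ decreases $\ell_b$ by $\eta(1-\frac{\eta\gamma}2)(1-\eta\gamma)^{2k}$, which is nonincreasing in $k$. The total decrease is therefore at most $\sum_lk_l\,\varphi_\tau(\gamma)\le nR\,\varphi_\tau(\gamma)$.

**Step 4: a good schedule on the planted loss.** Assign a different $P_\nu$ to each pair of a client and an epoch. Consider $\theta=\sum_\nu x_\nu\mathbf 1_{P_\nu}$ with $0\le x_\nu\le\bar z$. Projecting $\beta\theta$ onto the intersection of the $n$ added halfspaces gives

$$\sum_\nu\min\{\beta x_\nu,pb\}\,\mathbf 1_{P_\nu}.$$

This vector lies in $Y_0$, so it is also the projection onto $Y_P$. By (a), training $P_\nu$ applies $\Phi_{pb}$ to $x_\nu$, and $f_{Y_P}(\theta)=R\sum_\nu\ell_{pb}(x_\nu)$. The schedule therefore achieves

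$$\Delta=-nR\,\ell_{pb}\big(\Phi_{pb}^\tau(0)\big).$$

If $\tau=\infty$, then (6) and (2) give $\Delta=nR\,q(1,pb)=\Lambda(p)\,nR\,q(1,b)$.

If $\tau<\infty$, put $c=pb<1$ and $\psi(z)=-(1-c)z+\frac\mu2z^2$. On $[0,\infty)$ we have $\ell_c\le\psi$ and $\ell_c'\le\psi'$. Let $\sigma_k\ge0$ be the gradient descent iterates on $\psi$ from $0$. Since $1-\eta\mu\ge0$, induction gives $\Phi_c^k(0)\ge\sigma_k$.

Moreover, $\psi$ is nonincreasing on $[0,\Phi_c^\tau(0)]$. This is immediate for $\mu\le0$, and it follows from $\Phi_c^\tau(0)\le z_c$ for $\mu>0$. Hence

$$\Delta\ge-nR\,\psi(\sigma_\tau)=nR\,(1-c)^2\varphi_\tau(\mu).$$

In both cases, Step 3 shows that every run on the reference loss decreases it by at most $\Delta/\rho$.

**Step 5: the strategy rarely distinguishes the losses.** Fix the strategy's random seed and run it on the reference loss. Let $U$ be the union of its selections, and put $v^0=b\mathbf 1_U$. For its $k$-th probe point $\theta$, put $v^k=\operatorname{proj}_{Y_0}(\nabla h_{Y_0}(\theta))$.

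These at most $Q+1$ vectors lie in $Y_0$ and do not depend on the planted sets. Apply Lemma A.1 to each $v^k/b$ and each $P_\nu$. Except with probability at most (3),

$$\sum_{l\in P_\nu}v^k_l<(j+\delta)b\qquad\text{for all }k,\nu. \tag{8}$$

Assume (8). At every training iterate, (7) shows that $\nabla h_{Y_0}(\theta)$ lies in $Y_0$ and is coordinatewise at most $v^0$. So at every probe point and every training iterate, $\operatorname{proj}_{Y_0}(\nabla h_{Y_0}(\theta))$ satisfies all added constraints strictly. By continuity it does so in a neighborhood, where the two losses agree by (b).

By induction, the run on the planted loss is identical to the run on the reference loss, and it has the same final value. Its decrease is at most $\Delta/\rho$. Averaging over the seed shows that some fixed choice of $P_1,\dots,P_n$ satisfies the probability bound (3). ∎

### A.3 Upper Bound: Analysis of Algorithm 1

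#### A.3.1 The dual of a trial

Let $h^*$ be the conjugate of $h$, and put $\omega(y)=h^*(y)-\|y\|^2/(2\beta)$. By (F1), $\omega$ is convex, with values in $\mathbb R\cup\{+\infty\}$. Since $0\le h\le\frac\beta2\|\cdot\|^2$, we have $\omega\ge0$ and $\omega(0)=0$. Define

$$D_{F,w}(y)=\omega(y)+\sum_{l\in F}\frac{q(g_l,y_l)}{w_l}+\sum_{l\notin F}\frac{\|y_l\|^2}{2\beta}.$$

**Lemma A.2.** The function $D_{F,w}$ has minimum $V(F,w)$, attained at $y^{F,w}$. Moreover, $\|y^{F,w}\|^2\le2\beta B_F$.

*Proof.* The definitions of $c_l$ and $m_l$ give

$$\frac{q(g_l,y_l)}{w_l}-\frac{\|y_l\|^2}{2\beta}=\frac{\|c_lg_l-y_l\|^2}{2m_l}+\frac{1-c_l}{2\mu w_l}\|g_l\|^2.$$

Hence, for $\theta=\theta_F$,

$$D_{F,w}(y)-J_{F,w}(\theta)=\big[h(\theta)+h^*(y)-\langle\theta,y\rangle\big]+\sum_{l\in F}\frac{\|c_lg_l-y_l-m_l\theta_l\|^2}{2m_l}.$$

Both terms are nonnegative. Both vanish when $\theta$ maximizes $J_{F,w}$ and $y=\nabla h(\theta)$. Finally,

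$$\frac{\|y^{F,w}\|^2}{2\beta}\le D_{F,w}(y^{F,w})\le D_{F,w}(0)\le B_F.\qquad∎$$

#### A.3.2 Combining trials: proof of Lemma 4.8

Write $B=B_S$, $\Lambda=\Lambda(j/R)$, $y^r=y^{F_r,w}$ and $e^r=y^r_{S\setminus F_r}$. Define the nonnegative convex functions

$$A(y)=\omega(y)+\sum_{l\notin S}\frac{\|y_l\|^2}{2\beta},\qquad E_r(y)=A(y)+\sum_{l\in F_r}\frac{q(g_l,y_l)}{w_l}.$$

By the choice of the weights,

$$D_{F_r,w}(y)=E_r(y)+\frac{\|y_{S\setminus F_r}\|^2}{2\beta},\qquad \frac1R\sum_rE_r(y)=D_{S,1}(y). \tag{9}$$

*First inequality.* Since $y^r$ minimizes $D_{F_r,w}$, the vector $-e^r/\beta$ is a subgradient of $E_r$ at $y^r$. Let $y^\star=y^{S,1}$, so that $D_{S,1}(y^\star)=\Gamma(S)$ and $\|y^\star\|^2\le2\beta B$. Then

$$\begin{aligned}E_r(y^\star)&\ge E_r(y^r)-\frac{\langle e^r,y^\star-y^r\rangle}\beta\\&=V(F_r,w)+\frac{\|e^r\|^2}{2\beta}-\frac{\langle e^r,y^\star\rangle}\beta\\&\ge V(F_r,w)-2\zeta B,\end{aligned}$$

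where the last step uses (5) and the Cauchy–Schwarz inequality. Averaging over $r$ and applying (9) gives $\Gamma(S)\ge\bar V-2\zeta B$.

*Second inequality.* Let $\bar y$ and $\bar e$ be the averages of the $y^r$ and the $e^r$. For $l\in S$, let $u_l$ be the average of $y^r_l$ over those $r$ with $l\in F_r$. Then

$$\bar y_l=w_lu_l+\bar e_l.$$

Since $w_l\ge j/R$, Lemma 4.5 gives $q(g_l,w_lu_l)\le\Lambda\,q(g_l,u_l)$. This also holds for $j=R$, where $w_l=\Lambda=1$. By convexity,

$$q(g_l,u_l)\le\frac1R\sum_{r:\,l\in F_r}\frac{q(g_l,y_l^r)}{w_l},\qquad A(\bar y)\le\frac1R\sum_rA(y^r).$$

Using $A\ge0$, $\Lambda\ge1$ and (9), we obtain

$$A(\bar y)+\sum_{l\in S}q(g_l,w_lu_l)\le\frac\Lambda R\sum_rE_r(y^r)\le\Lambda\bar V. \tag{10}$$

The left side of (10) is the squared norm of the vector with components $\sqrt{A(\bar y)}$, $(g_l-w_lu_l)/\sqrt{2\mu}$ and $w_lu_l/\sqrt{2\beta}$, for $l\in S$. Replacing each $w_lu_l$ by $\bar y_l$ moves this vector by

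$$\Big(\frac1{2\mu}+\frac1{2\beta}\Big)^{1/2}\|\bar e\|=\Big(\frac K{2\beta}\Big)^{1/2}\|\bar e\|\le\zeta\sqrt{KB}.$$

The new vector has squared norm $D_{S,1}(\bar y)\ge\Gamma(S)$. The triangle inequality finishes the proof. ∎

#### A.3.3 Proof of Theorem 4.9

**Accuracy.** Fix $S$ and the sets $F_r$ from Step 3 of Algorithm 1. The arcs already cover each layer $j$ times. No $l\in S\setminus F_r$ is flagged by $F_r$, so

$$\|y_l^{F_r,w}\|\le2s_{F_r}\le2s_S.$$

Since $4Rs_S^2=2\beta\zeta^2B_S$, condition (5) holds.

Lemma 4.3 gives $B_S\le RK\,\Gamma(S)$. By the choice of $\zeta$,

$$\zeta B_S\le\frac{\varepsilon}{3K}\Gamma(S),\qquad \zeta\sqrt{KB_S}\le\frac\varepsilon3\sqrt{\Gamma(S)}.$$

Lemma 4.8 now yields

$$\frac{1-2\varepsilon/3}{\Lambda(j/R)}\,\Gamma(S)\le\bar V\le\Big(1+\frac{2\varepsilon}3\Big)\Gamma(S).$$

The stated bounds follow from $|\hat\Gamma(S)-\bar V|\le\zeta B_S$ and $1\le\Lambda(j/R)\le K$.

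**Number of trials.** If $g_F=0$, every trial on $F$ has maximizer $0$ and flags nothing. Otherwise, by Lemma A.2, one trial flags at most

$$\frac{\|\tilde y^{F,w}\|^2}{s_F^2}\le\Big(\frac{2\sqrt R}\zeta+1\Big)^2\le\frac{9R}{\zeta^2}$$

layers. Each set has at most $R^R$ weight vectors, and each initial set is enlarged at most $R-j$ times. The number of trials is therefore at most

$$R^R\,\big(1+9R^{R+1}/\zeta^2\big)^{R-j}\,L^j.$$

**Cost of a trial.** Put $m=\mu\beta/(R\gamma)$, so that $m\le m_l\le\mu$. On the layers $F$, the function $-J_{F,w}$ is $\gamma$-smooth and $m$-strongly convex, with $\gamma/m=RK^2/(K-1)$. Its gradient at $0$ has norm at most $\|g_F\|$.

After $k$ gradient steps of size $1/\gamma$ from $0$, the distance to the maximizer is therefore at most

$$d=\Big(1-\frac m\gamma\Big)^k\frac{\|g_F\|}m.$$

At that point, the error in $J_{F,w}$ is at most $\gamma d^2/2$, and the error in the full vector $\nabla h$ is at most $\beta d$. The requirements $\gamma d^2/2\le\zeta B_F$ and $\beta d\le s_F$ both hold once $\mu d/\|g_F\|$ is below a positive constant depending only on $R$, $K$ and $\varepsilon$. Since $\gamma/m$ and $\mu/m$ depend only on $R$ and $K$, a number of probes depending only on $R$, $K$ and $\varepsilon$ suffices for each trial. Multiplying by the number of trials proves the theorem. ∎
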